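# A logarithmic law for the Tseng extragradient method with remembered half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's extragradient method can be run with the feasible set replaced by half-spaces that linearize its convex constraints. If the stepsize is fitted to the operator alone, this iteration may fail. We determine how much is gained by keeping the half-spaces of the last $M$ iterations. Suppose that the operator is monotone and Lipschitz, Slater's condition holds and the run is bounded, and put $n=\min\{M,N\}$. The mean squared residual over $N$ iterations is then $O(1/\log n)$ in Hilbert spaces and in $L_p$, $1<p\le 2$. It is $O(1/\sqrt{\log n})$ in every 2-uniformly convex and uniformly smooth space. In a Hilbert space with $m$ constraints having Lipschitz gradients, it is also $O(m/\log^2 n)$. Explicit periodic orbits in dimension $O(n)$ show that both Hilbert space bounds are sharp in $n$. Thus, in the dimension-free worst case, no finite memory makes the residual vanish, and unlimited memory makes it vanish in the mean only at logarithmic speed.

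**Keywords** Variational inequality · Tseng extragradient method · Outer approximation · Limited memory · Hilbert transform · Banach space

**Mathematics Subject Classification** 47J25 · 65K15 · 90C25 · 42A50

## 1 Introduction

Let $E$ be a real Banach space and let $F:E\to E^*$. The Variational Inequality Problem (VIP) asks for $x\in C$ such that

$$\langle F(x),y-x\rangle\ge 0,\quad \forall\, y\in C. \tag{1.1}$$

We study feasible sets $C=\{x\in X: h_p(x)\le 0,\ p=1,\dots,m\}$, where the $h_p$ are convex and $X$ is a simple closed convex set, possibly $E$.

The extragradient method of Korpelevich [12] projects onto $C$ twice per iteration. Censor et al. [5] replaced one of these projections by a projection onto a half-space, and Tseng [20] dispensed with it. In a Hilbert space, Tseng's method reads

$$\begin{cases} y_k=P_C(w_k-\alpha F(w_k)),\\ w_{k+1}=y_k-\alpha(F(y_k)-F(w_k)).\end{cases}\tag{1.2}$$

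For a monotone $L$-Lipschitz operator, the only restriction on the stepsize is $\alpha L<1$. Following Fukushima [7], one can avoid the remaining projection by replacing $C$ with

$$C_k=\{x: h_p(w_k)+\langle h_p'(w_k),x-w_k\rangle\le 0,\ p=1,\dots,m\}.\tag{1.3}$$

The known methods of this kind pay for the replacement. In He et al. [9] and Cao and Guo [4], the stepsize is tied to the variation of $h_p'$ and to a bound that plays the role of a Lagrange multiplier. Zhang et al. [23] use small steps and need $O(\varepsilon^{-2})$ iterations. Wu et al. [21] reach $O(\varepsilon^{-1})$ operator evaluations by means of inner loops and a line search on the curvature of the constraints. The primal extragradient method of Yao et al. [22] has a constant step and gap $O(1/N)$, but its bound on the constraint violation tends to a positive constant.

Oyewole et al. [16] combined (1.2) and (1.3) with inertia and a Halpern step in 2-uniformly convex, uniformly smooth spaces. Their stepsize looks only at $F$. Their convergence theorem, however, does not hold as stated. The proof of [16, Lemma 3.7] applies (1.1) at $y_k$, which lies in $C_k$ but need not lie in $C$, and Example 4.1 below is a counterexample in the plane.

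That algorithm discards each half-space after one use, although every one of them contains $C$. This leads to the following question.

*If the stepsize still ignores the constraints, but the method projects onto $C_k\cap C_{k-1}\cap\dots\cap C_{k-M+1}$, how accurate does it become?*

Storing linearizations goes back to Kelley [11], and rules for dropping them to Topkis [19]. Kelley's method can be exponentially slow in the dimension [14, Section 3.3]. In convex minimization, stored linearizations are usually combined with a descent test [6] or with a step governed by the curvature [15]. We know of no earlier answer to the question above.

Let $F$ be monotone and Lipschitz, assume Slater's condition, and consider a bounded run. Boundedness is automatic if $X$ is bounded. Write

$$n=\min\{M,N\},\qquad \bar r_N^{\,2}=\frac1N\sum_{k=1}^N\|y_k-w_k\|^2 .$$

Our results are as follows.

(i) Without smoothness of the constraints, $\bar r_N^{\,2}=O(1/\sqrt{\log n})$ in every 2-uniformly convex, uniformly smooth space. If the space also has the UMD property, then $\bar r_N^{\,2}=O(1/\log n)$ (Theorem 3.5).

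(ii) In a Hilbert space, if the constraints have Lipschitz gradients, then also $\bar r_N^{\,2}=O(m/\log^2 n)$ (Theorem 3.6).

(iii) These bounds persist, as $N\to\infty$, under the adaptive stepsize, inertia and Halpern step of [16] (Remark 3.8).

(iv) For the method without inertia and Halpern step, the Hilbert space orders are attained in dimension $10n+1$ (Theorem 4.3).

Hence, when the problem constants are fixed and sufficiently large, the dimension-free worst case in Hilbert space is given by the following table.

| Constraints | Exact order of $\bar r_N^{\,2}$ | Memory needed for $\bar r_N^{\,2}\le\varepsilon$ |
|---|---|---|
| one, with no bound on the curvature | $1/\log n$ | $\exp\Theta(1/\varepsilon)$ |
| arbitrarily many, Lipschitz gradients | $1/\log n$ | $\exp\Theta(1/\varepsilon)$ |
| a fixed number, Lipschitz gradients | $1/\log^2 n$ | $\exp\Theta(1/\sqrt\varepsilon)$ |

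In the last two rows, the same orders are exact for the constraint violation of the averaged iterate. The lower bounds concern this method; they are not oracle lower bounds.

The logarithm has a simple source. A stored half-space contains either the next $\lfloor M/2\rfloor$ iterates or the previous $\lfloor M/2\rfloor$. Its violation at a two-sided average of iterates is therefore controlled by a forward average minus a backward average. With harmonic weights, this difference is a Hilbert transform divided by $\log M$. The same logarithm governs triangular truncation of matrices [13].

Section 2 collects the tools. Section 3 states the method and proves the upper bounds. Section 4 contains the examples, and Section 5 concludes.

## 2 Preliminaries

Throughout, $E$ is uniformly smooth and 2-uniformly convex. Its normalized duality mapping $J:E\to E^*$ is a norm-preserving bijection, uniformly continuous on bounded sets. Put

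$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

For a nonempty closed convex set $Q$, the generalized projection $\Pi_Qx$ is the minimizer of $\phi(\cdot,x)$ over $Q$.

**Lemma 2.1** [1] *A point $y\in Q$ equals $\Pi_Qx$ if and only if $Jx-Jy$ belongs to the normal cone $N_Q(y)$.*

**Lemma 2.2** [2] *There is $c\ge1$ such that $\phi(x,y)\ge\|x-y\|^2/c$ for all $x,y\in E$. In a Hilbert space one can take $c=1$.*

Together with the identity $\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle$, this gives

$$\|x-y\|\le c\|Jx-Jy\|,\qquad \phi(x,y)\le c\|Jx-Jy\|^2. \tag{2.1}$$

Adding the bounds for $\phi(x,\frac{x+y}2)$ and $\phi(y,\frac{x+y}2)$ gives

$$\Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}{2}-\frac{\|x-y\|^2}{4c}.\tag{2.2}$$

We use the UMD property only through the next lemma. Hilbert spaces and the spaces $L_p$, $1<p<\infty$, have this property [10].

**Lemma 2.3** [3, 10] *Let $Y$ be a UMD space and $1<q<\infty$. The discrete Hilbert transform $(y_k)\mapsto\big(\sum_{t\ne0}y_{k+t}/t\big)_k$ has finite norm $\hbar=\hbar(Y,q)$ on $\ell^q(\mathbb Z;Y)$. For Hilbert spaces, $\hbar$ is bounded in terms of $q$ alone.*

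**Definition 2.4** A *weight of length $T$* is a probability vector $\kappa=(\kappa_1,\dots,\kappa_T)$ that is nonincreasing from its first nonzero entry onwards. We write

$$\kappa_*=\max_t\kappa_t,\qquad (D_\kappa y)_k=\sum_{t=1}^T\kappa_t(y_{k+t}-y_{k-t}).$$

**Lemma 2.5** *Let $T\ge4$.*

(i) *The weight proportional to $1/t$ on $\sqrt T<t\le T$, and zero elsewhere, has $\kappa_*\le4/\sqrt T$. In the setting of Lemma 2.3, it satisfies $\|D_\kappa\|\le 8(\hbar+2)/\log T$ on $\ell^q(\mathbb Z;Y)$.*

(ii) *There is a weight of length $T$ with $\kappa_*\le2/\log T$ and $\|D_\kappa\|\le6\sqrt{c/\log T}$ on $\ell^2(\mathbb Z;E)$.*

*Proof* (i) Cut $\mathbb Z$ into intervals of $\tau+1$ integers and apply the Hilbert transform within each interval separately. This operator has norm at most $\hbar$. Its average over the $\tau+1$ shifts of the partition has kernel $1/t-\operatorname{sign}(t)/(\tau+1)$ on $0<|t|\le\tau$. So the kernel $1/t$, truncated at $\tau$, gives an operator of norm at most $\hbar+2$. Use this for $\tau=T$ and $\tau=\lfloor\sqrt T\rfloor$. Both claims follow because

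$$\sum_{\sqrt T<t\le T}\frac1t\ge\log\frac{T+1}{\sqrt T+1}\ge\frac14\log T .$$

(ii) Let $t$ run through the $S=\lfloor\log_2T\rfloor+1$ powers of two in $[1,T]$. Let $\kappa$ be the mean of the uniform distributions on the sets $\{1,\dots,t\}$. Then $\kappa_*\le2/S$. Put

$$(A_ty)_k=\frac1t\sum_{\tau=1}^ty_{k+\tau},\qquad (d_t)_k=(A_ty)_k-(A_ty)_{k-t}.$$

By (2.2), $\|A_{2t}y\|^2\le\|A_ty\|^2-\|d_t\|^2/(4c)$ in $\ell^2(\mathbb Z;E)$. Hence $\sum_t\|d_t\|^2\le4c\|y\|^2$. Since

$$(D_\kappa y)_k=\frac1S\sum_t\Big((d_t)_k+\frac{y_k-y_{k-t}}t\Big),$$

we obtain $\|D_\kappa\|\le(2\sqrt{cS}+4)/S\le6\sqrt{c/S}$. □

## 3 Main result

**Assumption 3.1**

(A1) *$F:E\to E^*$ is monotone and $L$-Lipschitz, and the stepsize $\alpha>0$ satisfies $c\alpha L\le\mu<1$.*

(A2) *$C=\{x\in X:h_p(x)\le0,\ p=1,\dots,m\}$, where $X$ is closed and convex and each $h_p:E\to\mathbb R$ is convex and Lipschitz on bounded sets.*

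(A3) *There are $\hat x\in E$ and $\varrho>0$ such that $C$ contains the closed ball $B(\hat x,\varrho)$ and $h_p(\hat x)\le-\varrho$ for all $p$.*

Condition (A3) is Slater's condition at an interior point of $X$. The method uses neither $\hat x$ nor $\varrho$.

---

**Algorithm 1** Tseng extragradient method with memory $M\in\{1,2,\dots,\infty\}$.

**Initialization:** Choose $w_1\in E$ and set $k=1$.

**Step 1:** For each $p$, choose $g_{p,k}\in\partial h_p(w_k)$ and form $\ell_{p,k}(x)=h_p(w_k)+\langle g_{p,k},x-w_k\rangle$. Put

$$\mathcal L_k=\{\ell_{p,j}:1\le p\le m,\ 1\le j\le k,\ k-j<M\},\qquad Q_k=\{x\in X:\ell(x)\le0\ \ \forall\,\ell\in\mathcal L_k\}.$$

**Step 2:** Compute

$$\begin{cases}y_k=\Pi_{Q_k}J^{-1}(Jw_k-\alpha F(w_k)),\\ w_{k+1}=J^{-1}\big(Jy_k-\alpha(F(y_k)-F(w_k))\big).\end{cases}\tag{3.1}$$

Increase $k$ by one and go to Step 1.

---

Clearly $C\subset Q_k$. We call $r_k=\|y_k-w_k\|$ the *residual*. If $r_k=0$, then $h_p(w_k)=\ell_{p,k}(y_k)\le0$, and Lemma 2.1 shows that $w_k$ solves (1.1).

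**Remark 3.2** If $X$ is bounded, then so is every run. Indeed, for $k\ge2$, (2.1) gives

$$\|w_{k+1}-y_k\|\le\mu r_k\le\mu\,(\|w_k-y_{k-1}\|+\operatorname{diam}X).$$

For the rest of this section, Assumption 3.1 is in force and the run is bounded. Fix $R$ such that

$$\|\hat x\|,\ \|w_k\|,\ \|y_k\|,\ \alpha\|F(w_k)\|,\ \alpha\|F(y_k)\|\le R\quad\text{for all }k.\tag{3.2}$$

Put $\delta=(1-\mu^2)/c$, $\Lambda=6R^2/\varrho$ and $\zeta_k=Jw_k-\alpha F(w_k)-Jy_k$. The linear part of an affine function $\ell$ is denoted by $\ell'$. The first assertion below is the usual estimate for Tseng's step, with the normal vector $\zeta_k$ retained.

**Lemma 3.3** *For all $k$ and all $x\in E$,*

$$\delta r_k^2\le\phi(x,w_k)-\phi(x,w_{k+1})+2\langle\zeta_k+\alpha F(y_k),x-y_k\rangle.\tag{3.3}$$

*Moreover, there are numbers $\lambda_{k,\ell}\ge0$, $\ell\in\mathcal L_k$, such that*

$$\langle\zeta_k,x-y_k\rangle\le\sum_\ell\lambda_{k,\ell}\,\ell(x)\quad(x\in X),\qquad \sum_\ell\lambda_{k,\ell}\max\{1,\|\ell'\|\}\le\Lambda.\tag{3.4}$$

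*Proof* We have $Jw_k-Jw_{k+1}=\zeta_k+\alpha F(y_k)$. Expanding $\phi$ shows that the right side of (3.3) equals $\phi(y_k,w_k)-\phi(y_k,w_{k+1})$. By Lemma 2.2 and (2.1), this is at least $r_k^2/c-c\alpha^2L^2r_k^2\ge\delta r_k^2$.

By Lemma 2.1, $\zeta_k\in N_{Q_k}(y_k)$. The point $\hat x$ is interior to each of the finitely many sets defining $Q_k$, so the sum rule for normal cones applies. It gives $\zeta_k-\sum_\ell\lambda_{k,\ell}\ell'\in N_X(y_k)$ with $\lambda_{k,\ell}\ge0$ and $\lambda_{k,\ell}\ell(y_k)=0$. This proves the first part of (3.4). For the second, take $x=\hat x$. By (A3), $\ell(\hat x)\le-\varrho\max\{1,\|\ell'\|\}$, while $\langle\zeta_k,y_k-\hat x\rangle\le3R\cdot2R$. □

We shall test (3.3) at a moving average of the iterates rather than at a solution.

**Lemma 3.4** *Let $n=\min\{M,N\}\ge16$, $T=\lfloor\sqrt n\rfloor$ and $I=\{T+1,\dots,N-T\}$. Let $\kappa$ be a weight of length $T$, and put $y_k^\pm=\sum_t\kappa_ty_{k\pm t}$ for $k\in I$.*

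(i) *If $k\in I$ and $\ell\in\mathcal L_k$, then $\ell\le0$ at all of $y_{k+1},\dots,y_{k+T}$, or $\ell\le0$ at all of $y_{k-1},\dots,y_{k-T}$.*

(ii) *We have*

$$\delta\bar r_N^{\,2}\le\frac{21R^2}{\sqrt n}+4\kappa_*R^2+\frac1N\sum_{k\in I}\sum_{\ell\in\mathcal L_k}\lambda_{k,\ell}\big(\ell(y_k^+)+\ell(y_k^-)\big).\tag{3.5}$$

*Proof* (i) The function $\ell_{p,j}$ is nonpositive at $y_i$ for $j\le i<j+M$. This range of indices contains $k$ and has at least $2T$ elements. It therefore extends at least $T$ places on one side of $k$.

(ii) Put $\tilde y_k=(y_k^++y_k^-)/2\in X$. Sum (3.3) with $x=\tilde y_k$ over $k\in I$. By (3.4), the terms containing $\zeta_k$ contribute at most the double sum in (3.5).

The coefficients of $\tilde y_k$, regarded as a sequence on $\mathbb Z$, have total variation $2\kappa_*$. Thus $\|\tilde y_{k+1}-\tilde y_k\|\le2\kappa_*R$. Summation by parts gives

$$\begin{aligned}\sum_{k\in I}\big(\phi(\tilde y_k,w_k)-\phi(\tilde y_k,w_{k+1})\big)&=\sum_{k\in I}\big(\|w_k\|^2-\|w_{k+1}\|^2-2\langle Jw_k-Jw_{k+1},\tilde y_k\rangle\big)\\&\le5R^2+4\kappa_*R^2N.\end{aligned}$$

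The terms containing $F$ add up to

$$\alpha\sum_{k\in I}\ \sum_{0<|j-k|\le T}\kappa_{|j-k|}\langle F(y_k),y_j-y_k\rangle .$$

When $j\in I$, the terms $(k,j)$ and $(j,k)$ have a nonpositive sum by monotonicity. Terms with $j\notin I$ occur for at most $2T$ values of $k$, and each such $k$ contributes at most $4R^2$.

Finally, the indices $k\le N$ outside $I$ contribute at most $8TR^2$ to $\delta\sum_k r_k^2$. Since $5+8T+8T\le21T$ and $T/N\le n^{-1/2}$, division by $N$ gives (3.5). □

**Theorem 3.5** *Under Assumption 3.1, let a run of Algorithm 1 satisfy (3.2), and let $n=\min\{M,N\}\ge2$. Then*

$$\bar r_N^{\,2}\le\frac{c_1}{\sqrt{\log n}},$$

*where $c_1$ depends only on $c,\mu,R,\varrho$. If $E$ is also a UMD space, then*

$$\bar r_N^{\,2}\le\frac{c_2}{\log n},$$

*where $c_2$ depends only on $c,\mu,R,\varrho$ and $\hbar(E,2)$.*

*Proof* Since $r_k\le2R$, we may assume $n\ge16$. Extend $y=(y_1,\dots,y_N)$ by zero to $\mathbb Z$. Let $k\in I$ and $\ell\in\mathcal L_k$. By Lemma 3.4(i), one of the numbers $\ell(y_k^\pm)$ is nonpositive. Hence

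$$\ell(y_k^+)+\ell(y_k^-)\le|\ell(y_k^+)-\ell(y_k^-)|\le\|\ell'\|\,\|(D_\kappa y)_k\|.$$

By (3.4) and the Cauchy–Schwarz inequality, the last term of (3.5) is at most $\Lambda R\|D_\kappa\|$, with the norm taken on $\ell^2(\mathbb Z;E)$. As $\log T$ is comparable with $\log n$, parts (ii) and (i) of Lemma 2.5 give the two bounds. □

For smooth constraints, one more fact is available: a linearization can be violated at $y_j$ only if it is close to the linearization at $y_j$. We exploit this by localizing with a Gaussian kernel, whose Hilbert space representation is classical [17]. The Hilbert transform then acts on vectors of the size of the residual.

**Theorem 3.6** *In the setting of Theorem 3.5, suppose that $E$ is a Hilbert space and that each $h_p$ has a $K$-Lipschitz gradient, $K>0$. Then*

$$\bar r_N^{\,2}\le\frac{c_3\,m}{\log^2n},$$

*where $c_3$ depends only on $\mu,R,\varrho,K$.*

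*Proof* We may assume $n\ge16$ and $\bar r:=\bar r_N>0$. Use the weight of Lemma 2.5(i). Since $\ell_{p,j}(y_j)\le0$,

$$h_p(y_j)\le\tfrac K2r_j^2\le KRr_j.\tag{3.6}$$

*Step 1: violated linearizations.* Identify $\ell=\langle g,\cdot\rangle+\beta$ with the vector $(g,\beta/R)\in E\times\mathbb R$, and put $\hat y_j=(y_j,R)$. Then $\ell(y_j)=\langle\ell,\hat y_j\rangle$ and $\|\hat y_j\|\le\sqrt2R$. Let $t_{p,j}$ be the linearization of $h_p$ at $y_j$.

Suppose that $\ell$ is a linearization of $h_p$ with $\ell(y_j)>0$. The function $h_p-\ell$ is nonnegative and has a $K$-Lipschitz gradient. Therefore

$$\|\nabla h_p(y_j)-\ell'\|^2\le2K\big(h_p(y_j)-\ell(y_j)\big)\le K^2r_j^2 .$$

By this and (3.6), the constant terms of $\ell$ and $t_{p,j}$ differ by at most $2KRr_j$. Hence

$$\|\ell-t_{p,j}\|^2\le5K^2r_j^2.\tag{3.7}$$

*Step 2: localization.* Partition $\{1,\dots,N\}$ into

$$S_0=\{j:r_j\le\bar r\},\qquad S_s=\{j:2^{s-1}\bar r<r_j\le2^s\bar r\}\quad(s\ge1).$$

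Then $|S_s|\le4^{1-s}N$. Put $b=\max\{1,\sqrt{5\Lambda K/\delta}\}$ and $\sigma_s=bK2^s\bar r$. For a stored linearization $\ell$ of $h_p$ and for $j\in S_s$, define

$$\Psi(\ell,j)=\begin{cases}\exp\!\big(-\|\ell-t_{p,j}\|^2/(2\sigma_s^2)\big)\,\ell(y_j),&h_p(y_j)>0,\\0,&h_p(y_j)\le0.\end{cases}$$

If $\ell(y_j)\le0$, then $\ell(y_j)\le\Psi(\ell,j)\le0$. If $\ell(y_j)>0$, then (3.6), (3.7) and $1-e^{-x}\le x$ give

$$\ell(y_j)\le\Psi(\ell,j)+\frac{5K}{4b^2}r_j^2.\tag{3.8}$$

Thus (3.8) holds in both cases.

Let $k\in I$ and $\ell\in\mathcal L_k$. On the side of $k$ supplied by Lemma 3.4(i), use $\ell(y_j)\le0\le-\Psi(\ell,j)$. On the other side, use (3.8). This yields

$$\ell(y_k^+)+\ell(y_k^-)\le\Big|\sum_t\kappa_t\big(\Psi(\ell,k+t)-\Psi(\ell,k-t)\big)\Big|+\frac{5K}{4b^2}\sum_t\kappa_t(r_{k+t}^2+r_{k-t}^2).\tag{3.9}$$

*Step 3: factorization.* Only finitely many vectors $\ell$, $t_{p,j}$, $\hat y_j$ occur. Let $\xi$ be a standard Gaussian vector in their span. Let $\mathcal H$ be the space of square integrable complex random variables, with inner product $\operatorname{Re}\mathbb E(U\bar V)$. Put

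$$\Phi_s(\ell)=e^{\mathrm i\langle\ell,\xi\rangle/\sigma_s},\qquad V^s_{p,j}=e^{\mathrm i\langle t_{p,j},\xi\rangle/\sigma_s}\big(h_p(y_j)+\mathrm i\sigma_s\langle\xi,\hat y_j\rangle\big).$$

The second formula is used when $j\in S_s$ and $h_p(y_j)>0$. For all other $j\in\mathbb Z$, set $V^s_{p,j}=0$. Recall that

$$\mathbb E\,e^{\mathrm i\langle v,\xi\rangle}=e^{-\|v\|^2/2},\qquad \mathbb E\,\xi e^{\mathrm i\langle v,\xi\rangle}=\mathrm iv\,e^{-\|v\|^2/2}.$$

Since $h_p(y_j)+\langle\ell-t_{p,j},\hat y_j\rangle=\ell(y_j)$, these identities give

$$\Psi(\ell,j)=\sum_s\langle\Phi_s(\ell),V^s_{p,j}\rangle_{\mathcal H}.$$

Here $\|\Phi_s(\ell)\|=1$. By (3.6), the vector $V_j^s=(V^s_{1,j},\dots,V^s_{m,j})\in\mathcal H^m$ has norm at most $3\sqrt m\,bKR\,2^s\bar r$. The first term on the right of (3.9) is therefore at most $\sum_s\|(D_\kappa V^s)_k\|$.

*Step 4: summation.* Apply Hölder's inequality and Lemma 2.5(i) on $\ell^{4/3}(\mathbb Z;\mathcal H^m)$. We obtain

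$$\frac1N\sum_{k\in I}\|(D_\kappa V^s)_k\|\le\frac{8(\hbar+2)}{\log T}\Big(\frac{|S_s|}N\Big)^{3/4}3\sqrt m\,bKR\,2^s\bar r.$$

These bounds are summable in $s$, because $(|S_s|/N)^{3/4}2^s\le2^{(3-s)/2}$.

Insert (3.9) into (3.5) and use $\sum_\ell\lambda_{k,\ell}\le\Lambda$. The second term of (3.9) contributes at most $5\Lambda K\bar r^2/(2b^2)\le\delta\bar r^2/2$, which we absorb on the left. Hence

$$\bar r^2\le c'\Big(n^{-1/4}+\frac{\sqrt m\,\bar r}{\log n}\Big),\qquad c'=c'(\mu,R,\varrho,K).$$

Solving this quadratic inequality proves the theorem. □

**Corollary 3.7** *In the setting of Theorem 3.5, the average $\bar y_N=\frac1N\sum_{k\le N}y_k$ satisfies*

$$\langle F(x),\bar y_N-x\rangle\le\frac{\phi(x,w_1)}{2\alpha N},\quad\forall\,x\in C.$$

*If the $h_p$ have $K$-Lipschitz derivatives, then $\max_ph_p(\bar y_N)\le\frac K2\bar r_N^{\,2}$. If $M=\infty$, then, with or without smoothness, every weak cluster point of $\{\bar y_N\}$ solves (1.1).*

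*Proof* For $x\in C\subset Q_k$ we have $\langle\zeta_k,x-y_k\rangle\le0$. Summing (3.3) and using monotonicity gives the first claim. The second follows from convexity and $h_p(y_k)\le Kr_k^2/2$.

In general, $h_p(y_k)\le h_p(y_k)-\ell_{p,k}(y_k)\le2Gr_k$, where $G$ is a Lipschitz constant of $h_p$ on $B(0,R+1)$. For $M=\infty$, Theorem 3.5 therefore gives $\limsup_Nh_p(\bar y_N)\le0$. So a weak cluster point $\bar y$ lies in $C$ and satisfies $\langle F(x),x-\bar y\rangle\ge0$ for all $x\in C$. By Minty's lemma, it solves (1.1). □

**Remark 3.8** Consider Algorithm 2 of [16] with $Q_k$ in place of $C_k$. There, the right side of the second line of (3.1) is called $z_k$, and

$$Jx_{k+1}=\beta_kJu+(1-\beta_k)Jz_k,\qquad Jw_k=Jx_k+\theta_k(Jx_{k-1}-Jx_k).$$

Here $\beta_k\to0$, the $\theta_k\ge0$ are bounded, and $\theta_k\|x_k-x_{k-1}\|\le\tau_k\to0$. The steps $\alpha_k$ decrease to some $\alpha>0$ and satisfy $\alpha_{k+1}\|F(y_k)-F(w_k)\|\le\mu_0r_k$. Assume that $F$ is monotone and Lipschitz, that (A2) and (A3) hold, that $\mu:=c\mu_0<1$, and that the run is bounded.

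For each $k$, one of $\theta_k$ and $\|x_k-x_{k-1}\|$ is at most $\sqrt{\tau_k}$. Uniform continuity of $J$ then gives $\|Jw_{k+1}-Jz_k\|\to0$. Also $\alpha_k/\alpha_{k+1}\to1$. Define $\zeta_k$ and $R$ using $\alpha_k$. Then (3.4) is unchanged, and (3.3) holds with an additive error that tends to zero uniformly for $\|x\|\le R$. This adds $o(1)$ to (3.5). Consequently, $\limsup_N\bar r_N^{\,2}$ obeys the bounds of Theorems 3.5 and 3.6 with $n=M\ge2$, under their respective hypotheses on $E$ and the $h_p$. It is zero if $M=\infty$.

## 4 Examples

All examples in this section are computed exactly. The first shows what can happen without memory.

**Example 4.1** Let $E=\mathbb R^2$, $h(\xi,s)=\xi^2/2-s$ and $F\equiv(0,3/\alpha_0)$. The assumptions of [16] and Slater's condition hold, and the only solution is $0$. Run Algorithm 2 of [16] with $u=0$, $\theta_k=0$ and $x_0=x_1=(\xi_1,\xi_1^2/2)$, where $0<\xi_1<1$. The stepsize remains $\alpha_0$. As long as $\lambda_k>0$, the iterates $x_k=(\xi_k,s_k)$ satisfy

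$$\lambda_k=\frac{\xi_k^2/2-s_k+3}{1+\xi_k^2},\qquad x_{k+1}=(1-\beta_k)\Big((1-\lambda_k)\xi_k,\ (\tfrac12-\lambda_k)\xi_k^2\Big).$$

We have $\lambda_1>1/2$. Moreover, $\lambda_k>1/2$ implies $s_{k+1}\le0$, and hence $\lambda_{k+1}>1/2$. So the formulas hold for all $k$.

Each $\lambda_k$ is a rational function of $\xi_1$ with value $3$ at $0$. For all but countably many $\xi_1$, therefore, no $\lambda_k$ equals $1$ and no $\xi_k$ vanishes. For such $\xi_1$, convergence $x_k\to0$ would give $\lambda_k\to3$ and $|\xi_{k+1}/\xi_k|\to2$, which is impossible. Thus the conclusion of [16, Theorem 3.8] fails.

We turn to sharpness. The plan is to prescribe a periodic orbit and then build constraints that produce it. Cycles on roots of unity were used in this way for the heavy-ball method in [8]. We regard $\mathbb C^d$ as a real Euclidean space with inner product $\operatorname{Re}\sum\bar u_jv_j$. The constants implied by $\lesssim$ depend only on $\mu$.

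Given a skew linear operator $B$ and vectors $v_k$, $k\in\mathbb Z$, put

$$w_k=v_k-Bv_k,\qquad y_k=v_{k+1}-Bv_k,\qquad \zeta_k=w_k-Bw_k-y_k.\tag{4.1}$$

Then

$$y_k-w_k=v_{k+1}-v_k,\qquad w_{k+1}=y_k-B(y_k-w_k),\qquad \zeta_k=w_k-w_{k+1}-By_k.\tag{4.2}$$

We call the system *stationary* if $v_{k+1}=Ov_k$ for an orthogonal map $O$ that commutes with $B$. In that case the following quantities do not depend on $k$:

$$A(t)=\langle\zeta_k,y_{k+t}-y_k\rangle,\qquad U(t)=\langle\zeta_k,w_k-w_{k+t}\rangle .$$

The sign of $A$ will make the stored half-spaces inactive. The sign of $U$ will allow all of them to come from one convex function.

**Lemma 4.2** *Let $0<\nu\le\mu<1$ and $n\ge2$. There is a stationary system of period $4n$ in $\mathbb C^{5n}$, with $\|B\|=\mu$, such that:*

(i) *$A(t)\le0$ for $0\le t<n$, and $A(t)\le6$ for all $t$;*

(ii) *$U(t)\ge\mu^2/4$ for $t\not\equiv0\pmod{4n}$;*

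(iii) *$\|y_k-w_k\|^2\ge2$ and $\langle\zeta_k,y_k\rangle\le-(1-\mu^2)$;*

(iv) *$\|v_k\|^2\lesssim\nu^{-1}\log n$ and $\|\zeta_k\|^2\lesssim1+\nu\log n$.*

*Proof* We take an orthogonal sum of two blocks. All quantities in the statement other than $\|B\|$ are additive over the blocks.

*First block.* On $\mathbb C^{4n}$, with standard basis $e_k$ indexed modulo $4n$, let $B=\mathrm i\mu$ and $v_k=e_k$. Then

$$w_k=(1-\mathrm i\mu)e_k,\qquad y_k=e_{k+1}-\mathrm i\mu e_k,\qquad\zeta_k=(1-\mu^2-\mathrm i\mu)e_k-e_{k+1}.\tag{4.3}$$

Thus $\|y_k-w_k\|^2=2$ and $\langle\zeta_k,y_k\rangle=-(1-\mu^2)$. For $t\not\equiv0$ we find $A_1(t)=1-\mu^2$ and $U_1(t)=1$, with the two exceptions $A_1(-1)=2(1-\mu^2)$ and $U_1(1)=2$.

*Second block, preliminary form.* For $1\le j\le n$, put

$$a=1-\frac{\mu^2}2,\qquad\omega_j=\frac{(2j-1)\pi}{2n},\qquad q_j=\frac an\cot^2\frac{\omega_j}2 .$$

Note that $q_j\omega_j^2\le4/n$. On $\mathbb C^n$, take $B=0$ and $v_k=(\sqrt{q_j}\,e^{\mathrm i\omega_jk})_j$. Then $\zeta_k=v_k-v_{k+1}$ and

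$$\langle\zeta_0,\zeta_t\rangle=a\big(2\Delta(t)+\Delta(t-1)+\Delta(t+1)\big),\qquad\Delta(t)=\frac1n\sum_j\cos\omega_jt .$$

Modulo $4n$, we have $\Delta(0)=1$, $\Delta(2n)=-1$, and $\Delta=0$ elsewhere. Hence the partial sums $G(t)=\sum_{s=0}^t\langle\zeta_0,\zeta_s\rangle$ lie in $[-a,3a]$ and equal $3a$ for $1\le t\le2n-2$. This block has $A_2(t)=2a-G(t)$ and $U_2(t)=G(t-1)$ for $t\ge1$. For the sum of the two blocks we obtain

$$A(t)=-\frac{\mu^2}2\ \ (1\le t<n),\qquad A(t)\le5\ \ (\text{all }t),\qquad U(t)\ge\frac{\mu^2}2\ \ (t\not\equiv0).\tag{4.4}$$

At this stage $\|v_k\|^2$ is of order $n$. We now reduce it by letting $B$ rotate the slow coordinates.

*Second block, final form.* Consider one coordinate with $v_k=\sqrt q\,z^k$, $z=e^{\mathrm i\omega}$, $0<\omega\le1$, and $B=\mathrm i\nu$. Then $(w_k,y_k,\zeta_k)=(W,Y,Z)\,v_k$, where

$$W=1-\mathrm i\nu,\qquad Y=z-\mathrm i\nu,\qquad Z=1-\nu^2-\mathrm i\nu-z.$$

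This coordinate contributes $q\operatorname{Re}(\bar ZYz^t)$ to $\langle\zeta_0,y_t\rangle$ and $q\operatorname{Re}(\bar ZWz^t)$ to $\langle\zeta_0,w_t\rangle$. With $S=\sin\omega+\nu+\nu^3$, direct multiplication gives

$$\begin{aligned}\bar ZY&=\mathrm iS-(1+\mathrm i\nu)^2(1-\cos\omega)-\mathrm i\nu^2\sin\omega,\\ \bar ZW&=\mathrm iS+(1-\mathrm i\nu)(1-\cos\omega)+\nu\sin\omega.\end{aligned}\tag{4.5}$$

Both numbers are within $\omega^2+\nu\omega\le2\omega S$ of $\mathrm iS$. Put $q'=q\sin\omega/S$. Then $q'\bar ZY$ and $q'\bar ZW$ are within $2q\omega^2$ of $\mathrm iq\sin\omega$. The same holds for $\nu=0$, in which case $q'=q$. So replacing $(B,q)=(0,q)$ by $(\mathrm i\nu,q')$ changes each of the two contributions by at most $4q\omega^2$, uniformly in $t$.

Make this replacement in every coordinate with $\omega_j\le\omega_*:=\mu^2/100$. There are at most $2n\omega_*/\pi$ such coordinates. Hence $A$ and $U$ change by at most $64\omega_*/\pi<\mu^2/4$, and (4.4) gives (i) and (ii). In every coordinate of the second block, $\operatorname{Re}\bar ZY\le0$. So (iii) follows from the first block.

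For (iv), note that $q_j\omega_j\le8/(\pi(2j-1))$. In a replaced coordinate, $|Z|\le\omega_j+2\nu\le2S$, so

$$q_j'\le q_j\omega_j/\nu,\qquad q_j'|Z|^2\le4q_j\omega_j(\omega_j+2\nu).$$

In each of the other coordinates, $q_j\le4/(n\omega_*^2)$ and $q_j|Z|^2\le4/n$. Summing over $j$ proves (iv). □

**Theorem 4.3** *For every $\mu\in(0,1)$ there are $c_0,K_0,\varrho_0>0$ with the following property. Let $\alpha>0$ and $n\ge2$, and let $X\subset\mathbb R^{10n+1}$ be any closed convex set containing $B(0,6)$. In each of the cases below, there are an affine operator $F$, constraints $h_p$ and a starting point such that Assumption 3.1 holds with $\varrho=\varrho_0$ and the following is true. Whenever $\min\{M,N\}\le n$, the first $N$ iterations of Algorithm 1 satisfy (3.2) with $R=5$, and*

$$r_k^2\ge\eta\quad(1\le k\le N),\qquad \max_ph_p(\bar y_N)\ge\eta-\frac2N .$$

(a) *$m=1$, $h_1$ is $\sqrt2$-Lipschitz, and $\eta=c_0/\log n$.*

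(b) *$m=1$, $h_1$ has a $K_0$-Lipschitz gradient, and $\eta=c_0/\log^2n$.*

(c) *$m=4n$, the $h_p$ are quadratic with $K_0$-Lipschitz gradients, and $\eta=c_0/\log n$.*

*If $M\le n$, the run is periodic.*

*Proof* Take the system of Lemma 4.2, with $\nu=\mu$ in cases (a) and (c), and $\nu=\mu/\log(2n)$ in case (b). Put $\rho=1/(6\|v_0\|)$. Then $\rho w_k$, $\rho y_k$ and $\rho\zeta_k$ have norm at most $1$, and $\rho^2\gtrsim\nu/\log n$. On $\mathbb C^{5n}\times\mathbb R$, define

$$F(x,s)=\frac1\alpha(Bx,1),\qquad \mathbf w_k=(\rho w_k,0),\qquad\mathbf y_k=(\rho y_k,0),\qquad a_k(x,s)=\langle\rho\zeta_k,x-\rho y_k\rangle-s .$$

The operator $F$ is monotone, and $\alpha L=\mu$. By stationarity,

$$a_j(\mathbf y_k)=\rho^2A(k-j),\qquad a_k(\mathbf w_k)-a_j(\mathbf w_k)=\rho^2U(k-j).\tag{4.6}$$

We shall construct differentiable convex constraints with two properties:

- **(P1)** one of their linearizations at $\mathbf w_k$ is $a_k$;
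- **(P2)** all their linearizations at $\mathbf w_j$ are nonpositive at $\mathbf y_k$ whenever $0\le k-j<n$.

Suppose this has been done, and start the algorithm at $\mathbf w_1$. If its iterates so far are $\mathbf w_1,\dots,\mathbf w_k$ with $k\le N$, then (P1) and (P2) give $\mathbf y_k\in Q_k\subset\{a_k\le0\}$. Moreover, $a_k(\mathbf y_k)=0$ and

$$\mathbf w_k-\alpha F(\mathbf w_k)-\mathbf y_k=(\rho\zeta_k,-1)=\nabla a_k .$$

So the projection in (3.1) is $\mathbf y_k$, and by (4.2) the next iterate is $\mathbf w_{k+1}$. The algorithm thus follows the orbit, and $r_k^2\ge2\rho^2$.

By (P1), $\max_ph_p\ge a_k$ for every $k$. Let $\bar y$ be the mean of $y_1,\dots,y_N$, so that the averaged iterate is $(\rho\bar y,0)$. Using (4.2), $\langle B\bar y,\bar y\rangle=0$ and Lemma 4.2(iii), we get

$$\frac1N\sum_{k=1}^Na_k(\rho\bar y,0)=\frac{\rho^2}N\langle w_1-w_{N+1},\bar y\rangle-\rho^2\langle\zeta_0,y_0\rangle\ge(1-\mu^2)\rho^2-\frac2N .$$

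Both asserted estimates follow. It remains to construct the constraints and check (A3). We take $\hat x=(0,5)$.

*Cases (a) and (b).* We use smooth convex interpolation [18] in explicit form. Put $g_k=\rho\zeta_k$ and $K=8\|\zeta_0\|^2/\mu^2$, and define

$$\psi(x)=\max_j\Big(a_j(x,0)+\frac{\|g_j\|^2}{2K}\Big),\qquad f(x)=\min_{x'}\Big(\psi(x')+\frac K2\|x-x'\|^2\Big).$$

The Moreau envelope $f$ is convex and $1$-Lipschitz, and its gradient is $K$-Lipschitz. At $x'=\rho w_k-g_k/K$, the $k$th function in the maximum exceeds the $j$th by

$$\rho^2U(k-j)-\frac{\|g_k-g_j\|^2}{2K}.$$

This is nonnegative by Lemma 4.2(ii). Hence $g_k\in\partial\psi(x')$, and $x'$ attains the minimum defining $f(\rho w_k)$. It follows that $\nabla f(\rho w_k)=g_k$ and $f(\rho w_k)=a_k(\mathbf w_k)$.

Thus $h_1(x,s)=f(x)-s$ has linearization $a_k$ at $\mathbf w_k$, which is (P1). Property (P2) follows from (4.6) and Lemma 4.2(i). The function $h_1$ is $\sqrt2$-Lipschitz, and $f(0)\le f(\rho w_0)+1\le3$. So (A3) holds for every $\varrho\le1$. In case (b), Lemma 4.2(iv) gives $K\lesssim1$.

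*Case (c).* Let $x^{(l)}$, with $l$ taken modulo $4n$, be the coordinates of the first block. Put $K=12/(1-\mu^2)$ and

$$h_p(x,s)=a_p(x,s)+\frac K2\sum_{l\not\equiv p}|x^{(l)}|^2,\qquad p=1,\dots,4n.$$

If $j\equiv p$, then by (4.3) the linearization of $h_p$ at $\mathbf w_j$ is $a_j$. This gives (P1), and (P2) for these linearizations. If $j\not\equiv p$, the linearization has, at $\mathbf y_k$, the value

$$\rho^2A(k-p)+K\rho^2\Big(\operatorname{Re}\big((1+\mathrm i\mu)y_k^{(j)}\big)-\frac{1+\mu^2}2\Big).$$

By (4.3), the real part equals $\mu^2$ for $k=j$ and $0$ for $0<k-j<n$. The value is therefore at most $\rho^2\big(6-K(1-\mu^2)/2\big)=0$, which proves (P2).

Finally, $h_p(\hat x)\le-4$, and $h_p\le-4+\sqrt2+\frac12<0$ on $B(\hat x,K^{-1/2})$. So (A3) holds with $\varrho=K^{-1/2}$. □

**Remark 4.4** On these orbits, the newest half-space alone determines each projection. The lower bounds therefore survive any rule for selecting or aggregating the older half-spaces from the last $n$ iterations. They also survive the adaptive stepsize of [16] with parameter $\mu$: started at $\alpha$, that rule never changes the step.

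## 5 Conclusion

For bounded runs on monotone Lipschitz problems under Slater's condition, remembering half-spaces compensates for a stepsize that ignores the constraints, but only logarithmically. In Hilbert space, the dimension-free worst-case mean squared residual has order $1/\log\min\{M,N\}$. For a fixed number of constraints with Lipschitz gradients, it has order $1/\log^2\min\{M,N\}$. Memory alone is thus no substitute for adapting the step to the constraints, as is done in [9, 21].

We have not determined the exact dependence on $m$ between these two regimes, the order in fixed dimension, or the order in spaces without the UMD property. The proof of Lemma 3.4 uses monotonicity, and we leave the pseudomonotone case open.
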